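\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mn}{\mathbb{M}_n}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{The cost of lifting stationary point guarantees\\ from vectors to matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty for sparse vectors becomes a penalty for low rank matrices when it is applied to the singular values. We ask whether restricted isometry guarantees for all stationary points of penalized least squares survive this step, for real $n\times n$ matrices. In general they do not. Given a ground truth of rank $K$ and a number $p<1$, we construct a quadratic envelope which has no spurious stationary points for noise free $K$-sparse vectors when $\delta_{2K}\le 1/100$. Its matrix version nevertheless has a spurious local minimizer with probability at least $p$, for every number $6Kn\le m<n^2$ of Gaussian measurements. We then prove a lifting theorem for arbitrary sign and permutation invariant penalties. If a vector guarantee holds whenever $\delta_{2K}\le\delta$, and tolerates perturbations of the sparse vector with error constant $C$, then it lifts to operators whose constant $\delta_{2K}$ is at most a fixed multiple of $\min(\delta,\sqrt{\delta/C})$. For small $\delta$ and large $C\delta$ we show that no dimension free bound of better order is possible.
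\end{abstract}

\section{Introduction}

Methods for low rank recovery are usually modeled on methods for sparse vectors. To estimate a vector $x_0\in\R^n$ with at most $K$ non-zero entries from data $b\approx Ax_0$, one minimizes
\begin{equation}\label{vec}
f(x)+\|Ax-b\|^2 .
\end{equation}
Here $f:\R^n\to\R\cup\{\infty\}$ is absolutely symmetric, i.e.\ invariant under permutations and sign changes, and we call any such function a \emph{penalty}. To estimate a matrix $X_0$ of rank at most $K$ in the space $\Mn$ of real $n\times n$ matrices, one minimizes
\begin{equation}\label{mat}
\RR(X)=f(\sigma(X))+\|\A X-b\|^2,
\end{equation}
where $\sigma(X)$ is the vector of singular values and $\A:\Mn\to\R^m$ is linear. Norms without subscript are Euclidean or Frobenius norms, except that $\|\A\|$ is the operator norm. The usual hypothesis is the restricted isometry property (RIP) \cite{RFP}. We write $\delta_{2K}(\A)$ for the least $\delta$ such that
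\[
(1-\delta)\|X\|^2\le\|\A X\|^2\le(1+\delta)\|X\|^2\qquad\text{whenever }\rank(X)\le 2K,
\]
and define $\delta_{2K}(A)$ in the same way, with cardinality in place of rank. Throughout, $2K\le n$.

One would like to prove theorems for \eqref{vec} and obtain those for \eqref{mat} as a consequence. Oymak, Mohan, Fazel and Hassibi \cite{OMFH} showed that RIP conditions for constrained $\ell^1$-minimization carry over unchanged to the nuclear norm. A singular value inequality of Yue and So \cite{YS} extends this to $\ell^p$ and other separable concave penalties, see also \cite{Fou}. These results concern global minimizers. For a non-convex penalty, however, descent methods can only be expected to reach a stationary point. Results on stationary points have mostly been proved for one class of problems at a time, see \cite{LW,OCAL,CGOvec} and, for factored formulations, \cite{MZ}.

The closest result to ours is due to Carlsson, Gerosa and Olsson \cite[Section 4]{CGO}, who set up a general method for lifting statements about stationary points. For any quadratic envelope they show that a monotonicity quotient, which compares two points and their subgradients, has the same infimum for matrices as for vectors \cite[Proposition 4.5]{CGO}. With a lower RIP bound this excludes a second stationary point \emph{of low rank}, and in this way they lift the theory of \cite{CGOvec} for two penalties without shrinking bias. The argument needs the difference of the two points to have low rank.

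In this paper we determine how much of this principle remains when stationary points of all ranks are taken into account.

\subsection{Where matrices differ from vectors}\label{sec:why}

Let $x_1^*\ge\dots\ge x_n^*$ be the moduli of the entries of $x$, and put
\[
\tail(x)=(x^*_{K+1},\dots,x^*_n),\qquad \tail(X)=\tail(\sigma(X)).
\]
If $\card(x_0)=K$ and $h$ is small, then
\begin{equation}\label{ray}
\tail(x_0+\alpha h)=\alpha\tail(x_0+h),\qquad 0\le\alpha\le1 .
\end{equation}
So a function of the tail which increases along rays will decrease along the segment from $x_0+h$ to $x_0$, however it depends on the direction of the tail.

For matrices \eqref{ray} holds only to first order. Take $K=1$, $0<\theta\ll a$ and
\begin{equation}\label{block}
X_0=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}0&\theta\\ \theta&\theta^2/a\end{pmatrix}.
\end{equation}
The second singular value of $X_0+\alpha H$ is about $\alpha(1-\alpha)\theta^2/a$. It vanishes at both ends of the segment and is positive in between, which can create a barrier. This effect is quadratic in the off-diagonal entry $\theta$, and that is the origin of the square root in the theorems below.

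\subsection{Stable guarantees}

We measure errors with the norms
\[
\tn{x}=\|x\|+\frac{\|x\|_1}{\sqrt K},\qquad \tn{X}=\|X\|+\frac{\|X\|_*}{\sqrt K},
\]
where $\|X\|_*$ is the nuclear norm. Let $0<\delta<1$, $C\ge1$ and $\eta,B\ge0$. We say that $f$ is \emph{$(\delta,C,\eta,B)$-stable} if the following holds. Whenever $A$ is a matrix with $n$ columns, any number of rows and $\delta_{2K}(A)\le\delta$, and
\[
b=A(x_0+v)+e,\qquad \card(x_0)\le K,\quad v\in\R^n,\quad \|e\|\le\eta,
\]
every stationary point $x$ of \eqref{vec} satisfies
\begin{equation}\label{stable}
\tn{x-x_0}\le C\tn{v}+B.
\end{equation}
This is modeled on the classical $\ell^1$-estimates for approximately sparse vectors \cite{Can}. The number $B$ accounts for noise and bias. If $\eta=B=0$ we call $f$ \emph{$(\delta,C)$-stable}. In that case \eqref{vec} has no stationary point other than $x_0$ when $b=Ax_0$.

\subsection{Main results}

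We call a local minimizer \emph{spurious} if it is not global. Our first theorem shows that the absence of spurious stationary points does not lift. This is so even for quadratic envelopes (see Section \ref{sec:pre}), typical operators and a ground truth which is fixed in advance.

\begin{theorem}\label{thm:gauss}
Let $n>6K$, let $X_0\in\Mn$ have rank $K$ and let $p<1$. There is a penalty $f$, depending on $X_0$ and $p$, which is a quadratic envelope, vanishes exactly on the vectors of cardinality at most $K$, and has the following properties.
\begin{enumerate}
\item[(i)] If $\delta_{2K}(A)\le1/100$, $\card(x_0)\le K$ and $b=Ax_0$, then $x_0$ is the only stationary point of \eqref{vec}.
\item[(ii)] If $6Kn\le m<n^2$, the entries of $\A$ are independent $N(0,1/m)$ variables and $b=\A X_0$, then \eqref{mat} has a spurious local minimizer with probability at least $p$.
\end{enumerate}
\end{theorem}

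The RIP hypothesis in (i) holds with high probability for $O(K\log(n/K))$ Gaussian measurements \cite{BDDW}, and its matrix analogue for $O(Kn)$ measurements \cite{CP}. Yet the matrix problem has spurious local minimizers even when $m=n^2-1$.

Stable guarantees do lift, at a price which depends on $C$. No convexity, separability or continuity of $f$ is needed.

\begin{theorem}\label{thm:lift}
Let $f$ be a $(\delta,C,\eta,B)$-stable penalty and suppose that
\[
\delta_{2K}(\A)\le\delta':=10^{-5}\min\big(\delta,\sqrt{\delta/C}\big).
\]
Let $b=\A(X_0+V)+\epsilon$, where $\rank(X_0)\le K$, $V\in\Mn$ and $\|\epsilon\|\le\eta$. Then every stationary point $X$ of \eqref{mat} satisfies
\[
\tn{X-X_0}\le 9C\tn{V}+4B+\frac{\tn{V}+\eta}{\delta'}.
\]
In particular, if $f$ is $(\delta,C)$-stable and $b=\A X_0$, there is no stationary point other than $X_0$.
\end{theorem}

When $C\delta$ is bounded, only a constant factor is lost in the RIP condition. When it is large, the order $\sqrt{\delta/C}$ is the correct one.

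\begin{theorem}\label{thm:sharp}
Let $K\ge 1$, $0<\delta\le1/100$, $C\ge2\cdot10^4/\delta$ and $K\sqrt{C/\delta}\le n\le CK/2$. There are a $(\delta,C)$-stable quadratic envelope $f$ on $\R^n$, a matrix $X_0$ of rank $K$ and an operator $\A:\Mn\to\R^{n^2-1}$ with
\[
\|\A\|=1,\qquad \delta_{2K}(\A)\le750\sqrt{\delta/C},
\]
such that \eqref{mat} with $b=\A X_0$ has a spurious local minimizer.
\end{theorem}

For such $\delta$ and $C$, consider the largest RIP constant that excludes spurious local minimizers from noise free matrix problems, for all $(\delta,C)$-stable penalties in all dimensions. By the two theorems it lies between $10^{-5}\sqrt{\delta/C}$ and $750\sqrt{\delta/C}$, for every $K$. Letting $C\to\infty$, we see that exact recovery of sparse vectors alone implies no dimension free RIP condition for matrices.

The numerical constants have not been optimized. The penalties in Theorems \ref{thm:gauss} and \ref{thm:sharp} are built for the purpose. They show what a general lifting principle cannot do, and they are not in conflict with the theorems of \cite{CGO}.

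Section \ref{sec:pre} collects the tools we need, and Theorem \ref{thm:lift} is proved in Section \ref{sec:lift}. In Section \ref{sec:vec} we introduce a family of penalties and prove that they are stable for vectors. Two choices within this family give Theorem \ref{thm:sharp} in Section \ref{sec:sharp} and Theorem \ref{thm:gauss} in Section \ref{sec:gauss}.

\section{Quadratic envelopes and stationary points}\label{sec:pre}

Let $\varphi\ge0$ be continuous on $\R^n$ or $\Mn$. Its quadratic envelope $\Q_2(\varphi)$ is defined by requiring that $\Q_2(\varphi)+\|\cdot\|^2$ is the convex envelope of $\varphi+\|\cdot\|^2$, see \cite{Car}. For each $z$ it follows that $\Q_2(\varphi)+\|\cdot-z\|^2$ is the convex envelope of $\psi=\varphi+\|\cdot-z\|^2$. Since $\psi$ is continuous and grows superlinearly, the value of its convex envelope at $x$ equals $\sum_jp_j\psi(y_j)$ for some finite convex combination $x=\sum_jp_jy_j$ \cite[Section X.1.5]{HL}. This gives the first two of the following facts. The third is \cite[Proposition 4.3]{CGO}.
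\begin{enumerate}
\item[(Q1)] The functions $\Q_2(\varphi)+\|\cdot-z\|^2$ and $\varphi+\|\cdot-z\|^2$ have the same minimum value, and each minimizer of the first is a convex combination of minimizers of the second.
\item[(Q2)] $\min_y\big(\varphi(y)+\|y-x\|^2\big)\le\Q_2(\varphi)(x)\le\varphi(x)$.
\item[(Q3)] If $\varphi$ is absolutely symmetric, then so is $\Q_2(\varphi)$, and $\Q_2(\varphi\circ\sigma)=\Q_2(\varphi)\circ\sigma$.
\end{enumerate}

For a function $G$ which is finite at $x$, we write $w\in\partial G(x)$ if
\[
G(y)\ge G(x)+\scal{w,y-x}-o(\|y-x\|)\qquad\text{as }y\to x,
\]
and we call $x$ \emph{stationary} if $0\in\partial G(x)$. Thus $x$ is stationary for \eqref{vec} if and only if $2A^T(b-Ax)\in\partial f(x)$, and similarly for \eqref{mat}. We write $\Lambda_x$ for the diagonal matrix with diagonal $x$, and $\diag(X)$ for the diagonal of $X$. The next lemma is contained in the work of Lewis and Sendov \cite{LS}. We include the short proof.

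\begin{lemma}\label{lem:diag}
Let $f$ be a penalty and $W\in\partial(f\circ\sigma)(X)$. Then there are orthogonal matrices $U_1,U_2$ and vectors $x,w$ such that $X=U_1\Lambda_xU_2^T$, $W=U_1\Lambda_wU_2^T$ and $w\in\partial f(x)$.
\end{lemma}

\begin{proof}
We may assume that $X=\Lambda_x$ with $x=\sigma(X)$. For skew-symmetric $S$, the function $f\circ\sigma$ is constant on the curves $e^{sS}X$ and $Xe^{sS}$. Hence $\scal{W,SX}=\scal{W,XS}=0$, which means that $W_{ij}x_j=W_{ji}x_i$ and $x_iW_{ij}=x_jW_{ji}$. It follows that $W_{ij}=0$ if $x_i\ne x_j$, and that $W_{ij}=W_{ji}$ if $x_i=x_j>0$. Diagonalize the symmetric blocks of $W$, and take a singular value decomposition of the block where $x_i=0$. This leaves $X$ unchanged. Restricting the subgradient inequality to diagonal matrices gives $w\in\partial f(x)$.
\end{proof}

We also need some standard estimates, cf.\ \cite{Can}. Let $\|x\|_{(k)}$ be the Euclidean norm of $(x_1^*,\dots,x_k^*)$.

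\begin{lemma}\label{lem:rip}
We have $\tn{\diag(X)}\le\tn{X}$ and $\|x\|^2\le\|x\|_{(K)}\tn{x}$. If $\rank(X)\le2K$, then $\tn{X}\le(1+\sqrt2)\|X\|$. If $\delta_{2K}(\A)\le\delta\le1$, then
\[
\|\A X\|\le\sqrt2\,\tn{X},\qquad |\scal{\A X,\A Y}-\scal{X,Y}|\le\delta\,\tn{X}\,\tn{Y}
\]
for all $X,Y$, and $\tn{Y}$ can be replaced by $\|Y\|$ if $\rank(Y)\le K$. The corresponding statements hold for vectors.
\end{lemma}

\begin{proof}
The diagonal part of $X$ is the average of $\Lambda_\gamma X\Lambda_\gamma$ over all sign vectors $\gamma$, which gives the first claim. The bound for rank $2K$ is the Cauchy--Schwarz inequality. Now split the singular value decomposition of $X$ into consecutive groups $X_1,X_2,\dots$ of $K$ terms. Then $\|X_{j+1}\|\le\|X_j\|_*/\sqrt K$, so $\sum_j\|X_j\|\le\tn{X}$. This gives $\|X\|^2\le\|X_1\|\,\tn{X}$ and the bound on $\|\A X\|$. For $X,Y$ of rank at most $K$, polarization gives $|\scal{\A X,\A Y}-\scal{X,Y}|\le\delta\|X\|\|Y\|$. The general case follows by summing over the groups.
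\end{proof}

\section{Lifting stable guarantees}\label{sec:lift}

We will turn a stationary point of a matrix problem into a stationary point of a vector problem. As in \cite{OMFH}, we restrict $\A$ to the matrices which are diagonal in a suitable pair of bases. The difficulty is that these bases are dictated by Lemma \ref{lem:diag}, so $X_0$ need not be diagonal in them. We replace $X_0$ by a signed permutation of its singular values, using the doubly substochastic matrices that appear in \cite{ACP,CGO}. In addition to the mean of this permutation we need its variance.

\begin{lemma}\label{lem:random}
Let $\rank(X_0)\le K$ and let $O=X_0-\Lambda_{\diag(X_0)}$ be its off-diagonal part. There is a random signed permutation $\xi$ of $\sigma(X_0)$ such that $E_\xi=X_0-\Lambda_\xi$ satisfies
\[
\Ex E_\xi=O,\qquad \Ex\|E_\xi\|^2=2\|O\|^2 .
\]
Moreover $\tn{O}\le4\|O\|$.
\end{lemma}

\begin{proof}
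Write $X_0=U\Lambda_{\sigma(X_0)}\tilde U^T$ with $U,\tilde U$ orthogonal. The matrix with entries $P_{ij}=(U_{ij}^2+\tilde U_{ij}^2)/2$ is doubly stochastic, and $|U_{ij}\tilde U_{ij}|\le P_{ij}$. By Birkhoff's theorem there is a random permutation $\pi$ such that $\pi(i)=j$ with probability $P_{ij}$. Given $\pi$, choose signs $\gamma_i$ with mean $U_{i\pi(i)}\tilde U_{i\pi(i)}/P_{i\pi(i)}$, and put $\xi_i=\gamma_i\sigma_{\pi(i)}(X_0)$. Then $\Ex\xi=\diag(X_0)$, so $\Ex E_\xi=O$. Since $\|\xi\|=\|X_0\|$,
\[
\Ex\|E_\xi\|^2=2\|X_0\|^2-2\|\diag(X_0)\|^2=2\|O\|^2 .
\]
Finally $\rank(E_\xi)\le2K$, so $\tn{O}\le(1+\sqrt2)\Ex\|E_\xi\|\le(2+\sqrt2)\|O\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Put
\[
D=X_0+V-X,\qquad \Delta=\tn{D},\qquad r=b-\A X=\A D+\epsilon,\qquad W=\A^*r .
\]
If $\delta'\Delta\le\tn{V}+\eta$ we are done, since $\tn{X-X_0}\le\Delta+\tn{V}$. We therefore assume that
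\begin{equation}\label{far}
\tn{V}+\eta<\delta'\Delta,
\end{equation}
and it suffices to prove that $\Delta\le8C\tn{V}+4B$. By Lemma \ref{lem:diag} and a change of bases, we may assume that $X=\Lambda_x$ and $W=\Lambda_w$ with $2w\in\partial f(x)$. Set $s=\delta\Delta/4000$.

\emph{Step 1: $X_0$ is nearly diagonal.} Let $O$ be as in Lemma \ref{lem:random}. It is orthogonal to $X$ and to $W$, so $\scal{\A O,\A D+\epsilon}=0$ and
\[
\|O\|^2=\scal{O,D-V}=\big(\scal{O,D}-\scal{\A O,\A D}\big)-\scal{\A O,\epsilon}-\scal{O,V}.
\]
Lemmas \ref{lem:rip} and \ref{lem:random}, together with \eqref{far}, give
\begin{equation}\label{O}
\|O\|\le4\delta'\Delta+6\eta+\tn{V}\le10\delta'\Delta\le s .
\end{equation}

\emph{Step 2: the vector signal.} Let $w'$ be obtained from $w$ by keeping $2K$ entries of largest modulus. Put $q_\xi=\scal{W,E_\xi}/\|w'\|$, with $q_\xi=0$ if $w=0$. Then $|q_\xi|\le\|E_\xi\|$ by von Neumann's trace inequality, and $\Ex q_\xi=0$ since $\scal{W,O}=0$. We can therefore fix an outcome $\xi$ for which
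\[
q_\xi+\frac{\|E_\xi\|^2}{s}\le\frac{2\|O\|^2}{s}.
\]
By \eqref{O} this implies $\|E_\xi\|^2\le s\|E_\xi\|+2s^2$, and hence
\[
\|E_\xi\|\le2s,\qquad q_\xi\le2\|O\|^2/s .
\]
Let $v_1=q_\xi w'/\|w'\|$ if $q_\xi>0$, and $v_1=0$ otherwise. Then
\[
\scal{w,v_1}\ge\scal{W,E_\xi},\qquad \tn{v_1}\le6\|O\|^2/s\le6s .
\]
Our signal is $\xi+v$, where $v=v_1+\diag(V)$. By \eqref{O} and the definition of $\delta'$,
\begin{equation}\label{v}
\tn{v}\le\tn{V}+2.4\cdot10^6\,\frac{\delta'^2\Delta}{\delta}\le\tn{V}+\frac{\Delta}{8C}.
\end{equation}
The difference between the matrix signal and the vector signal is
\[
E=X_0+V-\Lambda_{\xi+v}=E_\xi-\Lambda_{v_1}+(V-\Lambda_{\diag(V)}).
\]
Since $\tn{V}\le s$, we have $\tn{E}\le14s$ and $\|\A E\|\le20s$. Put $\tau=-\scal{W,E}=-\scal{r,\A E}$. The choice of $v_1$ and the bound $\|r\|\le2\Delta$ give
\[
0\le\tau\le40s\Delta .
\]

\emph{Step 3: the vector operator.} Let $h=\xi+v-x$. Then $\Lambda_h=D-E$, so $\tn{h}\ge\Delta/2$. Choose a linear functional $\ell$ on $\R^n$ with $\ell(h)=1$ and $|\ell(z)|\le\tn{z}/\tn{h}$ for all $z$. Define $A:\R^n\to\R^{m+1}$ by
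\[
Az=\big(\A\Lambda_z+\ell(z)\A E,\ \sqrt\tau\,\ell(z)\big).
\]
If $\|z\|=1$ and $\card(z)\le2K$, then $|\ell(z)|\le6/\Delta$ and
\[
\big|\,\|Az\|^2-\|\A\Lambda_z\|^2\big|\le2\sqrt2\,\frac{120s}{\Delta}+\Big(\frac{120s}{\Delta}\Big)^2+\frac{1440s}{\Delta}\le\frac{2000s}{\Delta}=\frac\delta2 .
\]
Thus $\delta_{2K}(A)\le\delta'+\delta/2\le\delta$.

\emph{Step 4: conclusion.} Consider \eqref{vec} with the data $b'=A(\xi+v)+(\epsilon,0)$. The residual at $x$ is
\[
b'-Ax=Ah+(\epsilon,0)=(r,\sqrt\tau).
\]
For every $z$ we therefore have
\[
\scal{b'-Ax,Az}=\scal{W,\Lambda_z}+\ell(z)\big(\scal{r,\A E}+\tau\big)=\scal{w,z}.
\]
Hence $A^T(b'-Ax)=w$, and $x$ is stationary. Since $\card(\xi)\le K$, we may apply \eqref{stable}. Together with \eqref{v} it yields
\[
\frac\Delta2\le\tn{h}\le(C+1)\tn{v}+B\le2C\tn{V}+\frac\Delta4+B .
\]
This gives $\Delta\le8C\tn{V}+4B$.
\end{proof}

\section{Vector case, a family of stable envelopes}\label{sec:vec}

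Fix a non-empty closed cone $\Gamma\subseteq\R^{n-K}$, not necessarily convex, and numbers
\begin{equation}\label{par}
0<\delta\le\frac1{100},\qquad \kappa=\frac1{20\delta},\qquad M\ge\max\Big(\frac{10^4}{\delta},\frac nK\Big).
\end{equation}
Note that $M\ge10^6$. Put
\[
t(x)=\frac{\|\tail(x)\|_1}{\sqrt K},\qquad d(x)=\dist(\tail(x),\Gamma),
\]
and define
\begin{equation}\label{g}
g=\min\big\{3t,\ 2t+Md,\ \max(2t,\ t+\kappa x_K^*)\big\},\qquad f=\Q_2(g^2/M^2).
\end{equation}
We always have $2t\le g\le3t$. Where the tail is large, namely $t\ge\kappa x_K^*$, we have $g=2t$. Where it is small, $g$ has a narrow valley along the set $\tail(x)\in\Gamma$. We use the same letters $t,d,g$ for the compositions of these functions with $\sigma$.

The maps $\tail$ and $\sigma$ are $1$-Lipschitz. Hence $d$ is $1$-Lipschitz, $t$ is $\sqrt M$-Lipschitz and $g$ is $2M$-Lipschitz, both for vectors and for matrices. If $\|y-x\|\le t(x)/M$ then $t(y)\ge t(x)/2$, so (Q2) gives
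\begin{equation}\label{sandwich}
t^2/M^2\le f\le g^2/M^2\le9t^2/M^2 .
\end{equation}
In particular $f$ vanishes exactly on the vectors of cardinality at most $K$. We now show that, because of \eqref{ray}, the valley does no harm in the vector problem.

\begin{proposition}\label{prop:vec}
Let $f$ be given by \eqref{par} and \eqref{g}. If $\delta_{2K}(A)\le\delta$, $\card(x_0)\le K$ and $b=Ax_0+e$, then every stationary point $x$ of \eqref{vec} satisfies
\[
\tn{x-x_0}\le M\|e\|.
\]
In particular $f$ is $(\delta,2M)$-stable.
\end{proposition}

\begin{proof}
The last statement follows from the first, since $\|Av\|\le2\tn{v}$. Put $h=x-x_0$ and $\Delta=\tn{h}$, and suppose that $\Delta>M\|e\|$. Let $w=A^T(e-Ah)$ and $z=x+w$.

Since $2w\in\partial f(x)$, the point $x$ minimizes the convex function $f+\|\cdot-z\|^2$. By (Q1) it is a convex combination $\sum_jp_jy_j$ of minimizers of $g^2/M^2+\|\cdot-z\|^2$. Put $w_j=z-y_j$, so that $w=\sum_jp_jw_j$. Minimality of $y_j$ gives
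\begin{equation}\label{first}
\scal{w_j,u}\le\frac{g(y_j)}{M^2}\,\limsup_{\alpha\downarrow0}\frac{g(y_j+\alpha u)-g(y_j)}{\alpha},\qquad u\in\R^n .
\end{equation}

We first show that the points $y_j$ are close to $x$. Let $\bar t=\max_jt(y_j)$. By \eqref{first} and the Lipschitz bound, $\|w_j\|\le6\bar t/M$. Hence $\|y_j-x\|=\|w-w_j\|\le12\bar t/M$, and so $\bar t\le t(x)+12\bar t/\sqrt M$. Since $t(x)\le\|h\|_1/\sqrt K\le\Delta$, we get $\bar t\le2\Delta$ and
\begin{equation}\label{close}
\|w\|\le12\Delta/M,\qquad \|y_j-x\|\le24\Delta/M .
\end{equation}

Next we show that the errors $h_j=y_j-x_0$ are spread over many coordinates. Testing the identity $A^TAh=A^Te-w$ against unit vectors of cardinality at most $K$ gives
\[
\|h\|_{(K)}\le\delta\Delta+2\|e\|+\|w\|\le\delta\Delta+14\Delta/M .
\]
By \eqref{close} and \eqref{par}, both $\|h\|_{(K)}$ and $\|h_j\|_{(K)}$ are then at most $2\delta\Delta$. Lemma \ref{lem:rip} yields $\|h\|\le\sqrt{2\delta}\,\Delta\le0.15\Delta$. Consequently
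\[
\frac{\|h_j\|_1}{\sqrt K}\ge0.85\Delta-\frac{24\Delta}{\sqrt M}\ge0.82\Delta .
\]
Let $S$ be a set of $K$ indices containing the support of $x_0$, and let $J$ index $K$ entries of $y_j$ of largest modulus. The vectors $y_j$ and $h_j$ agree outside $S$, so
\begin{equation}\label{spread}
t(y_j)\ge\frac1{\sqrt K}\sum_{i\notin S\cup J}|(h_j)_i|\ge0.82\Delta-4\delta\Delta\ge\frac{3\Delta}4 .
\end{equation}

We claim that, for small $\alpha>0$,
\begin{equation}\label{descent}
g(y_j-\alpha h_j)\le g(y_j)-\alpha\Delta/2 .
\end{equation}
Suppose first that $\kappa(y_j)_K^*<t(y_j)$. Then $g=2t$ near $y_j$. Bounding $t$ from above by means of the entries outside $J$, and using \eqref{spread}, we obtain
\[
t(y_j-\alpha h_j)\le t(y_j)-\frac{3\alpha\Delta}4+\frac{\alpha}{\sqrt K}\sum_{i\in S}|(h_j)_i|\le t(y_j)-\alpha\Big(\frac34-2\delta\Big)\Delta,
\]
which gives \eqref{descent}. Suppose instead that $\kappa(y_j)_K^*\ge t(y_j)$. Then $(y_j)_K^*\ge15\delta\Delta$, whereas the entries outside $S$ have modulus at most $2\delta\Delta$. Thus $J=S$, and the $K$ largest entries of $y_j-\alpha h_j$ remain in $S$ for small $\alpha$. The tail is therefore multiplied by $1-\alpha$, and so are $t$ and $d$. The term $\kappa x_K^*$ grows by at most $2\kappa\delta\alpha\Delta=\alpha\Delta/10$. So each of the four expressions in the definition of $g$ decreases by at least $\alpha(t(y_j)-\Delta/10)$, and \eqref{descent} follows again.

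Now take $u=-h_j$ in \eqref{first}. By \eqref{spread} and \eqref{descent}, $\scal{w_j,h_j}\ge3\Delta^2/(4M^2)$. Since $\sum_jp_j(x-y_j)=0$, we conclude that
\begin{align*}
\scal{w,h}&=\sum_jp_j\scal{w_j,h_j}+\sum_jp_j\scal{z-y_j,x-y_j}\\
&=\sum_jp_j\scal{w_j,h_j}+\sum_jp_j\|x-y_j\|^2\ \ge\ \frac{3\Delta^2}{4M^2}.
\end{align*}
But $\scal{w,h}=\scal{e-Ah,Ah}\le\|e\|^2/4$, which contradicts $\Delta>M\|e\|$.
\end{proof}

\section{Matrix case, one missing measurement}\label{sec:sharp}

We use an operator with a one-dimensional kernel, as in the counterexamples of \cite{DG,CZ}. The kernel is spanned by the matrix $H$ from \eqref{block}, extended by a large identity block which makes the RIP constant small.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $M=C/2$, so that \eqref{par} holds, and let $L=\lfloor\sqrt{M/\delta}/80\rfloor$. Since $\sqrt{M/\delta}\ge100/\delta$, we have
\begin{equation}\label{L}
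\frac1\delta\le\frac{\sqrt{M/\delta}}{100}\le L\le\frac{\sqrt{M/\delta}}{80},\qquad (L+2)K\le n .
\end{equation}
Let $\Gamma$ be the ray spanned by $(1,\dots,1,0,\dots,0)$, with $LK$ ones. The penalty \eqref{g} is $(\delta,C)$-stable by Proposition \ref{prop:vec}. Set
\[
\theta=\sqrt K,\qquad t_1=L\sqrt K,\qquad a=5t_1/\kappa=100\delta t_1,
\]
and note that $a\ge100\theta$. Define the block diagonal matrices
\[
X_0=aI_{K-1}\oplus\begin{pmatrix}a&0\\0&0\end{pmatrix}\oplus0,\qquad
H=0_{K-1}\oplus\begin{pmatrix}0&\theta\\ \theta&\theta^2/a\end{pmatrix}\oplus I_{LK}\oplus0 .
\]
Let $\A$ be the orthogonal projection onto $H^\perp$, which we identify with $\R^{n^2-1}$. The $2\times2$ block of $H$ has squared norm at most $3K$. By von Neumann's inequality,
\[
\delta_{2K}(\A)=\frac{\|\sigma(H)\|_{(2K)}^2}{\|H\|^2}\le\frac{5K}{LK}\le500\sqrt{\delta/M}\le750\sqrt{\delta/C}.
\]
Since $\rank(H)>2K$, it follows from \eqref{sandwich} that $\RR$ vanishes only at $X_0$. The continuous and homogeneous function $t(X)+\|\A X\|$ vanishes only at $0$, so $\RR(X)\to\infty$ as $\|X\|\to\infty$.

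The tail of $X_1=X_0+H$ consists of $LK$ ones followed by zeros. Hence $t(X_1)=t_1$, $d(X_1)=0$ and
\begin{equation}\label{low}
\RR(X_1)\le g(X_1)^2/M^2=4t_1^2/M^2 .
\end{equation}

Now consider $Y=X_0+\frac34H$. Its $2\times2$ block is positive definite, with determinant $3K/16$ and larger eigenvalue in $[a,2a]$. The smaller eigenvalue $\nu$ thus satisfies $3K/(32a)\le\nu\le a$. The non-zero entries of $\tail(Y)$ are $\nu$ and $LK$ copies of $3/4$. If $\nu\le3/4$, then $d(Y)\ge\nu$. If $\nu>3/4$, the coordinates number $1$, $2$ and $LK+1$ give
\[
d(Y)^2\ge\min_{c\ge0}\Big((\nu-c)^2+(c-\tfrac34)^2+(\tfrac34)^2\Big)\ge\frac{\nu^2}3 .
\]
In both cases, using the upper bound on $L$ in \eqref{L},
\[
d(Y)\ge\frac\nu2\ge\frac{3K}{6400\,\delta t_1}\ge\frac{3t_1}M .
\]
We also have $t(Y)\ge3t_1/4$ and $\kappa\sigma_K(Y)\ge5t_1$. For $\|X-Y\|\le2t_1/M$, the Lipschitz bounds therefore give
\[
t(X)>2t_1/3,\qquad Md(X)\ge t_1,\qquad \kappa\sigma_K(X)\ge3t_1,
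\]
so that $g(X)>2t_1$. It follows that $g(X)^2/M^2+\|X-Y\|^2>4t_1^2/M^2$ for all $X\in\Mn$. By (Q1) and (Q3),
\begin{equation}\label{barrier}
\min_X\big(f(\sigma(X))+\|X-Y\|^2\big)>4t_1^2/M^2 .
\end{equation}

On the hyperplane $Y+H^\perp$ we have $\|\A X-b\|=\|X-Y\|$. By \eqref{low} and \eqref{barrier}, $\RR>\RR(X_1)$ there. This hyperplane separates $X_1$ from $X_0$. The minimum of $\RR$ over the closed half-space containing $X_1$ is thus attained at an interior point, which is a spurious local minimizer.
\end{proof}

Since \eqref{barrier} is strict, a spurious local minimizer remains if $\A$ and $b$ are multiplied by a number slightly smaller than $1$. So the condition $\|\A\|<1$ used in \cite{CGO} does not remove the obstruction.

\section{Matrix case, Gaussian measurements}\label{sec:gauss}

For a random operator we cannot choose the kernel. Instead we let $\Gamma$ consist of many closely spaced sheets. We will see that the solutions of $\A X=b$ reach one of these sheets near $X_0$, but cannot follow it all the way to $X_0$. The following second order expansion takes the place of \eqref{ray}.

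By rotation invariance we may assume that $X_0=\Sigma\oplus0$, with $\Sigma$ an invertible $K\times K$ matrix. We write $Y_{11},Y_{12},Y_{21},Y_{22}$ for the corresponding blocks of a matrix $Y$.

\begin{lemma}\label{lem:schur}
As $Y\to0$ we have
\[
\tail(X_0+Y)=\sigma(Y_{22}-Y_{21}\Sigma^{-1}Y_{12})+O(\|Y\|^3).
\]
\end{lemma}

\begin{proof}
Put $P=Y_{21}\Sigma^{-1}$, $Q=\Sigma^{-1}Y_{12}$ and $S=Y_{22}-Y_{21}\Sigma^{-1}Y_{12}$. Multiplying out gives
\[
\begin{pmatrix}I&P^T\\-P&I\end{pmatrix}(X_0+Y)\begin{pmatrix}I&-Q\\Q^T&I\end{pmatrix}
=\begin{pmatrix}\Sigma+O(\|Y\|)&O(\|Y\|^2)\\O(\|Y\|^2)&S+O(\|Y\|^3)\end{pmatrix}.
\]
The off-diagonal blocks can be eliminated by two triangular factors of the form $I+O(\|Y\|^2)$, which change the lower right block by $O(\|Y\|^4)$. All four factors have singular values $1+O(\|Y\|^2)$. They therefore change the $n-K$ smallest singular values, which are $O(\|Y\|)$, by $O(\|Y\|^3)$.
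\end{proof}

For $\rank(X)>K$ we describe the direction of the tail by the number
\[
\Omega(X)=\frac{\sigma_{K+1}(X)}{\|\tail(X)\|}.
\]

\begin{lemma}\label{lem:generic}
Let $6Kn\le m<n^2$. For almost every $\A:\Mn\to\R^m$, the kernel contains no non-zero matrix of rank at most $2K+1$, and there are $H\in\ker\A$ and a number $\omega$ such that
\[
\limsup_{Y\to0,\ Y\in\ker\A}\Omega(X_0+Y)=\lim_{s\downarrow0}\Omega(X_0+sH)=\omega,
\]
while $\Omega(X_0+sH)>\omega$ for all small $s>0$.
\end{lemma}

\begin{proof}
The unit norm matrices of rank at most $2K+1$ form a semi-algebraic set of dimension less than $2n(2K+1)\le m$. For each such $Y$, the equation $\A Y=0$ imposes $m$ independent conditions on $\A$. The operators which annihilate some such $Y$ therefore form a set of dimension less than $mn^2$. This proves the first claim. Call the remaining operators \emph{regular}.

Let $\A$ be regular. Since $\rank(Y)\le2K+\rank(Y_{22})$, every non-zero $Y\in\ker\A$ has $\rank(Y_{22})\ge2$. In particular $\|Y_{22}\|$ is comparable to $\|Y\|$ on $\ker\A$. Put
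\[
\omega=\max\{u^TH_{22}v:\ H\in\ker\A,\ \|H_{22}\|=\|u\|=\|v\|=1\},
\]
and let $(H,u,v)$ be a maximizing triple. Lemma \ref{lem:schur} shows that both limits in the statement equal $\omega$. With $N=H_{21}\Sigma^{-1}H_{12}$, it also gives
\[
\Omega(X_0+sH)\ge\frac{u^T(H_{22}-sN)v}{\|H_{22}-sN\|}+O(s^2)=\omega-s\beta+O(s^2),
\]
where
\[
\beta=\scal{uv^T-\omega H_{22},\ H_{21}\Sigma^{-1}H_{12}}.
\]
Replacing $(H,u)$ by $(-H,-u)$ changes the sign of $\beta$. Let $\mathcal B$ be the set of regular operators for which $\beta=0$ at every maximizing triple. It remains to show that this semi-algebraic set has measure zero.

Let $T$ be a linear map from $\mathbb M_{n-K}$ to $\{Y\in\Mn:Y_{22}=0\}$, and put $\mathcal S_TY=Y+T(Y_{22})$. The map $\mathcal S_T$ is invertible and leaves the lower right block unchanged. So if $(H,u,v)$ is a maximizing triple for a regular $\A$, then $(\mathcal S_TH,u,v)$ is one for $\A\mathcal S_T^{-1}$. Its value of $\beta$ is a polynomial in $T$. This polynomial is not identically zero. Indeed, $uv^T-\omega H_{22}\ne0$ because $\rank(H_{22})\ge2$, and a suitable $T$ makes the second factor in $\beta$ equal to any given rank one matrix.

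Hence, for each regular $\A$, we have $\A\mathcal S_T^{-1}\notin\mathcal B$ for almost every $T$. By Fubini's theorem there is a $T$ such that $\A\mathcal S_T^{-1}\notin\mathcal B$ for almost every $\A$. Since $\A\mapsto\A\mathcal S_T^{-1}$ is a linear isomorphism, $\mathcal B$ has measure zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take $\delta=1/100$. For a positive integer $k$ let
\[
\Gamma_k=\bigcup_{j=1}^k\big\{y\in\R^{n-K}:\ \|y\|_\infty=\tfrac jk\|y\|\big\}.
\]
For integers $M$ satisfying \eqref{par}, let $g_{k,M}$ and $f_{k,M}$ be given by \eqref{g} with $\Gamma=\Gamma_k$. By Proposition \ref{prop:vec} and \eqref{sandwich}, each $f_{k,M}$ satisfies (i) and has the required zero set.

Let $\mathcal E_{k,M}$ be the set of $\A$ for which \eqref{mat}, with $f=f_{k,M}$ and $b=\A X_0$, has a spurious local minimizer. This set is semi-algebraic, and so measurable. We will prove that for every $\A$ as in Lemma \ref{lem:generic},
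\begin{equation}\label{claim}
\text{if $k$ is large, then }\A\in\mathcal E_{k,M}\text{ for all sufficiently large }M.
\end{equation}
Two applications of Fatou's lemma then give $\liminf_k\liminf_M\mathbb P(\mathcal E_{k,M})=1$. There are finitely many values of $m$, so one pair $(k,M)$ gives (ii) for all of them.

\emph{Step 1: a point in the valley.} Let $\mathcal F=X_0+\ker\A$. By Weyl's inequality and Lemma \ref{lem:generic} there is $c_0>0$ such that
\begin{equation}\label{coercive}
\sqrt K\,t(X_0+Y)\ge\sigma_{2K+1}(Y)\ge c_0\|Y\|,\qquad Y\in\ker\A .
\end{equation}
We can thus fix $t_0>0$ so small that $\kappa\sigma_K(X)>2t_0$ for all $X\in\mathcal F$ with $t(X)\le t_0$. Let $H$ and $\omega$ be as in Lemma \ref{lem:generic}. Fix $s_0>0$ such that $\Omega(X_0+s_0H)>\omega$ and $t(X_0+sH)\le t_0$ for $0\le s\le s_0$.

For large $k$ there is a multiple $c$ of $1/k$ with $\omega<c<\Omega(X_0+s_0H)$. The set
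\[
\{X\in\mathcal F\setminus\{X_0\}:\ \Omega(X)=c\}
\]
contains a point $X_0+sH$ with $0<s<s_0$. It is closed, because $c>\omega$ prevents it from accumulating at $X_0$. By \eqref{coercive}, $t$ attains its minimum $t_1\in(0,t_0]$ over this set at some point $X_1$. Since $d(X_1)=0$, we have
\begin{equation}\label{low2}
M^2\RR(X_1)\le4t_1^2\qquad\text{for every }M .
\end{equation}

\emph{Step 2: a neighborhood of $X_1$.} Choose $0<\zeta<1/k$ so small that $t>2t_1/3$ at all $X\in\mathcal F\setminus\{X_0\}$ with $|\Omega(X)-c|\le\zeta$. If there were no such $\zeta$, then \eqref{coercive} would give a convergent sequence in $\mathcal F$ with $t\le2t_1/3$ and $\Omega\to c$. Its limit would differ from $X_0$, since $c>\omega$, and this would contradict the minimality of $t_1$.

Choose also $\rho>\|X_1\|$ such that $t(X)>t_1$ for all $X\in\mathcal F$ with $\|X\|\ge\rho$. Put
\[
\mathcal U=\{X\in\Mn:\ t(X)>t_1/2,\ |\Omega(X)-c|<\zeta,\ \|X\|<\rho\}.
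\]
This is a bounded open set which contains $X_1$.

We claim that each $X\in\partial\mathcal U\cap\mathcal F$ satisfies $g_{k,M}(X)>2t_1$ for large $M$. If $t(X)>t_1$ this is clear. Otherwise $2t_1/3<t(X)\le t_1$ and $\|X\|<\rho$, so we must have $|\Omega(X)-c|=\zeta$. Then $\Omega(X)$ is not a multiple of $1/k$, and $d(X)>0$. Since moreover $3t(X)>2t_1$ and $\kappa\sigma_K(X)>2t_1$, the claim follows from \eqref{g}.

\emph{Step 3: the barrier.} By (Q2) and (Q3), $M^2\RR(X)$ is bounded from below by
\[
P_M(X)=\min_Y\big(g_{k,M}(Y)^2+M^2\|Y-X\|^2\big)+M^2\|\A(X-X_0)\|^2 .
\]
The functions $P_M$ are continuous, and they are non-decreasing in $M$. Each $X\in\partial\mathcal U$ satisfies $P_M(X)>4t_1^2$ for large $M$. If $X\notin\mathcal F$, this is due to the last term. If $X\in\mathcal F$, Step 2 provides an $M_0$ and a ball around $X$ on which $g_{k,M}\ge g_{k,M_0}>2t_1$ for $M\ge M_0$. Outside this ball, $M^2\|Y-X\|^2>4t_1^2$ for large $M$.

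The increasing open sets $\{P_M>4t_1^2\}$ thus cover the compact set $\partial\mathcal U$. By \eqref{low2}, we get $\RR>\RR(X_1)$ on $\partial\mathcal U$ for all large $M$. The minimum of $\RR$ over the closure of $\mathcal U$ is then attained in $\mathcal U$. It is positive by \eqref{sandwich}, whereas $\RR(X_0)=0$. This proves \eqref{claim}.
\end{proof}

\end{document}
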